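# The Sequentially Lifted Cover Closure Has No Pseudopolynomial Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The knapsack polyhedron with $n$ items and capacity $b$ is the projection of a linear program of size $O(nb)$. It is shown that the relaxation defined by all sequentially lifted minimal cover inequalities has no pseudopolynomial formulation, and its worst-case formulation size is determined up to logarithmic factors in the exponent. Apart from a factor $n^2$, this size is $\exp(\tilde\Theta(\sqrt b))$ when only up-lifting is used and $\exp(\tilde\Theta(b))$ when down-lifting is also allowed. The lower bounds are unconditional and extend to semidefinite formulations. The two exact separation problems are strongly NP-hard. They can be solved with the same exponential dependence on $b$, and under the exponential time hypothesis these exponents are also optimal up to logarithmic factors.

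## 1 Introduction

A cutting plane algorithm rarely works with all the facets of a polyhedron. It works with a family of facets that are easy to write down, in the expectation that the smaller family is easier to handle. For the knapsack polyhedron $\mathcal P$ the usual family, since the work of Crowder, Johnson, and Padberg [7], has been the *sequentially lifted cover inequalities*. One begins with a minimal set of items that does not fit in the knapsack and introduces the remaining variables one at a time.

Boyd [5] showed that when the capacity $b$ is small it is unnecessary to choose a family at all. The dynamic programming network yields a linear program of size $O(nb)$ which projects onto $\mathcal P$ and solves its separation problem exactly. At the other extreme, unlifted cover inequalities can also be separated by dynamic programming. Boyd pointed out that the situation between these extremes was unclear, since the lifting algorithm of Zemel [25] produces a facet from a given cover but need not produce a violated one. This suggests a polyhedral question. Does the *lifted cover closure*, the relaxation defined by all sequentially lifted cover inequalities, have a pseudopolynomial formulation as $\mathcal P$ does? If not, how does the size of its smallest formulation depend on $b$?

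Much is known about the individual inequalities. Balas and Zemel [2] characterized the liftings of a minimal cover, and Hartvigsen and Zemel [15] studied the complexity of recognizing them. Chen and Dai [6] proved that computing a single lifted inequality is NP-hard when down-lifting is allowed. The NP-hardness of separating cover and lifted cover inequalities goes back to Gu [12], Gu, Nemhauser, and Savelsbergh [13], and Klabjan, Nemhauser, and Tovey [19]. NP-hardness alone does not distinguish these families from $\mathcal P$, whose separation problem is also NP-hard. Likewise, the exponential lower bounds on formulations of $\mathcal P$ in [1], [10], [21], and [22] necessarily use exponentially large capacities. The closest earlier work is that of Hojny and Roy [16]. They separate up-lifted cover inequalities in time $O(\sigma^2n^{2\sigma})$ when there are $\sigma$ distinct weights, and give formulations of polynomial size for fixed $\sigma$. In terms of the capacity, their running time bound is $n^{O(b)}$.

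In this paper we determine the dependence on $b$. With up-lifting alone, the closure always has a linear formulation of size $n^2\exp(O(\sqrt b\log^2 b))$, and there are instances with $n=O(\sqrt b)$ that require size $\exp(\Omega(\sqrt b/\log^2b))$. With both up- and down-lifting, the corresponding bounds are $n^2\exp(O(b\log^2b))$ and $\exp(\Omega(b/\log^3b))$, the latter with $n\le b$. In particular, $\mathcal P$ can have a formulation of size $O(n^3)$ while its standard relaxation requires size $\exp(\Omega(n/\log^2n))$. The upper bounds come from showing that every lifted cover inequality is determined by a short initial part of a suitable lifting sequence. The lower bounds come from embedding stable set polytopes in knapsack problems of very small capacity and applying a theorem of Pelleriti and Pokutta [21].

We also obtain the corresponding results for exact separation. The upper bounds are algorithmic, and the lower bounds hold for running times under the exponential time hypothesis. Separation is strongly NP-hard even when the cover is given and all its items have the same weight. For sequential lifting, the question raised in [5] therefore has a negative answer unless P = NP.

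## 2 Formulations of the Closures

Consider the knapsack constraint
$$\sum_{j=1}^n a_jx_j\le b,\qquad x\in\{0,1\}^n,$$
where $b\ge2$ and the weights $a_j\le b$ are positive integers. Let $\mathcal P$ be the convex hull of its solutions. We identify 0-1 vectors with sets of items and write $a(T)=\sum_{j\in T}a_j$, and similarly for other vectors. A *minimal cover* for a given capacity is a set whose weight exceeds that capacity while the weights of its proper subsets do not.

We first recall sequential lifting. Choose disjoint sets $C$ and $F$ such that $|C|\ge2$ and $C$ is a minimal cover for the capacity $b-a(F)$. The procedure maintains a set $W$ of free items, coefficients $\alpha_j$ for $j\in W$, and a residual capacity $b'$. Initially $W=C$, all coefficients are 1, and $b'=b-a(F)$. Put
$$\varphi_W(k)=\max\{\alpha(T):T\subseteq W,\ a(T)\le k\}.$$
The current inequality is $\sum_{j\in W}\alpha_jx_j\le\varphi_W(b')$. Each step adds an item $j$ to $W$ in one of two ways.

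* An item $j\notin F$ with $a_j\le b'$ may be *up-lifted*. It receives $\alpha_j=\varphi_W(b')-\varphi_W(b'-a_j)$.
* An item $j\in F$ may be *down-lifted*. It receives $\alpha_j=\varphi_W(b'+a_j)-\varphi_W(b')$, and $b'$ increases by $a_j$.

When all items are free, the result $\alpha x\le\beta$ is a *lifted cover inequality*. It is *simple* if it can be obtained with $F=\emptyset$. At every stage the current inequality defines a facet of the knapsack polyhedron with items $W$ and capacity $b'$ (see [20]). We often use the fact that, for a facet with positive right-hand side, every item belongs to some feasible set satisfying it with equality. In particular, no coefficient can be increased.

Let $\mathcal P_\uparrow$ be the set of points of the linear relaxation $\{x\in[0,1]^n:ax\le b\}$ that satisfy all simple lifted cover inequalities. Define $\mathcal P_\updownarrow$ in the same way using all lifted cover inequalities. A *linear formulation* of a set is a linear system whose solutions project onto it, and its *size* is the number of inequalities. A *semidefinite formulation* uses a linear matrix inequality instead, and its size is the order of the matrix.

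A *start* consists of a choice of $C$ and $F$ and an initial sequence of lifting steps that includes all the down-liftings. It *determines* an inequality if up-lifting the remaining items in any order yields that inequality.

**Lemma 1** *Let $\alpha x\le\beta$ be valid for $\mathcal P$. Suppose a start with free set $W$ produces the coefficients $\alpha_j$, $j\in W$, and the right-hand side $\beta$. If $\alpha_j\ge\beta-\varphi_W(b-a_j)$ for all $j\notin W$, then the start determines $\alpha x\le\beta$.*

*Proof.* Suppose inductively that the items of $W'\supseteq W$ have received the required coefficients. The next item $j$ receives $\beta-\varphi_{W'}(b-a_j)$. This is at least $\alpha_j$ by validity, and at most $\alpha_j$ because $\varphi_{W'}\ge\varphi_W$. □

**Lemma 2** *Every lifted cover inequality is determined by a start with $O(b\log b)$ lifting steps.*

*Proof.* Fix a lifting sequence producing $\alpha x\le\beta$. Call an up-lifted item $j$ *surplus* if at least $\lfloor b/a_j\rfloor$ items of the same weight were up-lifted before it. Consider the moment when such a $j$ is lifted, and let $i\in W$ have the same weight. Some tight set for the current inequality contains $i$, so $\varphi_W(b'-a_j)\ge\varphi_W(b')-\alpha_i$. Hence $\alpha_j\le\alpha_i$.

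A set of weight at most $b$ that contains $j$ must omit one of the first $\lfloor b/a_j\rfloor$ up-lifted items of that weight. Exchanging $j$ for this item does not decrease the value of the set. Thus, at every stage, deleting the surplus items from $W$ leaves $\varphi_W$ unchanged on $[0,b]$.

It follows that skipping the surplus items gives a start with the same coefficients and right-hand side. Its function $\varphi_W$ agrees on $[0,b]$ with that of the full item set. For surplus $j$, a tight set containing $j$ therefore shows that $\varphi_W(b-a_j)\ge\beta-\alpha_j$, and Lemma 1 applies. The number of steps is at most $|F|+\sum_{k=1}^b\lfloor b/k\rfloor=O(b\log b)$. □

For simple inequalities a much shorter start is enough. We use the description of Balas and Zemel [2], and derive the part that is needed. Let the minimal cover $C$ have weights $c_1\ge\dots\ge c_r$, put $c_i=0$ for $i>r$, and define
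$$\mu(h)=c_1+\dots+c_h,\qquad\lambda=a(C)-b.$$
The function $\mu$ is subadditive, and $1\le\lambda\le c_r$ by minimality.

Let $\alpha$ be a nonnegative integer vector indexed by the items outside $C$. To violate $x(C)+\sum_{j\notin C}\alpha_jx_j\le r-1$, a set $T$ of these items must be accompanied by at least $r-\alpha(T)$ items of $C$. The lightest such choice weighs $a(C)-\mu(\alpha(T))$. The inequality is therefore valid if and only if
$$\mu(\alpha(T))-a(T)<\lambda\quad\text{for every }T\text{ disjoint from }C.\tag{1}$$
For $j\notin C$ let $h_j$ be the largest integer with $\mu(h_j)-a_j<\lambda$. Then $0\le h_j\le r-1$, the value $h_j$ is nondecreasing in $a_j$, and (1) forces $\alpha_j\le h_j$. Put
$$\psi(T)=\mu(h(T))-a(T),$$
and call $T$ a *conflict* if $\psi(T)\ge\lambda$.

If $\alpha_k<h_k$ then $\mu(\alpha_k)\le\mu(h_k)-\lambda<a_k$. By subadditivity, removing such a $k$ from $T$ cannot decrease the left side of (1). Hence an integer vector $0\le\alpha\le h$ is valid exactly when
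$$S=\{j\notin C:\alpha_j=h_j\}$$
contains no conflict. In a simple lifted cover inequality no coefficient can be increased. Consequently, for each $j\notin C\cup S$, we have $\alpha_j=h_j-1$ and $S+j$ contains a conflict.

A minimal conflict can contain many items and have a large value of $h(T)$. The next lemma shows that it is nevertheless small in one of two senses. Set
$$L=\lceil\sqrt b\,\rceil,\qquad\theta=c_{L+1},\qquad e_j=\theta h_j-a_j.$$

**Lemma 3** *Every inclusionwise minimal conflict $T$ satisfies at least one of the following.*

*(i) $h(T-k)<2L$ for some $k\in T$.*

*(ii) $e_k\ge1$ for all $k\in T$, and $e(T)<2L$.*

*Proof.* Put $\nu(h)=\mu(h)-\theta h$. Then
$$\psi(T)=e(T)+\nu(h(T)),\quad\text{and }\nu\text{ is nonincreasing for }h\ge L.\tag{2}$$
Suppose (i) fails. For each $k\in T$, minimality and (2) give $0<\psi(T)-\psi(T-k)\le e_k$. Thus $e_k\ge1$. In particular $\theta>0$, so $r>L$. The $L$ heaviest items of $C$ then fit in the knapsack, which gives $L\theta\le b$ and
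$$\lambda\le\theta\le L.$$

Let $U$ be a minimal subset of $T$ with $h(U)\ge L$, and let $U'=T\setminus U$. For $k\in U$ we have $h(U')=h(T-k)-h(U-k)>L$. Both $U$ and $U'$ are thus proper subsets of $T$, so $\psi(U)<\lambda$ and $\psi(U')<\lambda$.

Let $q$ be the last index with $c_q=\theta$, and suppose $h(U)\ge q$. We have $c_{h(U)+i}\le c_i$ for all $i\ge1$, and $c_{h(U)+i}\le\theta-1\le c_i-1$ for $i\le L$. Summing over $i\le h(U')$ gives $\mu(h(T))-\mu(h(U))\le\mu(h(U'))-L$. Hence
$$\psi(T)\le\psi(U)+\psi(U')-L<\lambda,$$
a contradiction. So $h(U)<q$, and by the same argument $h(U')<q$. Since $\nu\ge0$ on $[0,q]$, it follows that $e(T)\le\psi(U)+\psi(U')<2L$. □

We now retain a few of the lightest items for each coefficient value, a device similar to one used by Bienstock and Zuckerberg [4] for inequalities with bounded coefficients. By itself this would retain too many items. Lemma 3 allows us to use it for small coefficients only, provided we do the same for small values of $e_j$.

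**Lemma 4** *Every simple lifted cover inequality is determined by a start with $F=\emptyset$ and $O(\sqrt b\log b)$ lifting steps.*

*Proof.* Let $C$ and $S$ be as above, and number the items outside $C$ as $1,2,\dots$ in order of nondecreasing weight. For every integer $1\le s<2L$, put into a set $A$

* the first $\lfloor 2L/s\rfloor+1$ items $i\in S$ with $h_i=s$, and
* the first $\lfloor 2L/s\rfloor$ items $i\in S$ with $e_i=s$,

taking all such items when there are fewer. Then $|A|=O(L\log L)$.

For each $j\notin C\cup S$ choose a conflict $T_j\subseteq S+j$ whose sum of item numbers is smallest. It contains $j$ and is a minimal conflict. It has no item with $h_i=0$, since deleting one would increase $\psi$.

Suppose first that (i) fails for $T_j$, so that (ii) holds. We claim that $T_j-j\subseteq A$. Otherwise take $i\in T_j-j$ outside $A$, and let $s=e_i$. At most $\lfloor2L/s\rfloor$ items of $T_j$, including $i$, have this value. Some earlier item $i'\in A\setminus T_j$ therefore has $e_{i'}=s$, and $h_{i'}\le h_i$. Exchanging $i$ for $i'$ preserves $e(T_j)$, while $h(T_j)$ does not increase and remains at least $2L$. By (2) the new set is a conflict, contrary to the choice of $T_j$.

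Suppose next that (i) holds, and fix $k_j\in T_j$ with $h(T_j-k_j)<2L$. We claim that $T_j\setminus\{j,k_j\}\subseteq A$. Otherwise take an item $i$ of this set outside $A$, and let $s=h_i<2L$. At most $\lfloor2L/s\rfloor+1$ items of $T_j$ have this value, so some earlier $i'\in A\setminus T_j$ has $h_{i'}=s$. The exchange preserves $h(T_j)$ and does not increase $a(T_j)$, which is again a contradiction.

Thus $A+j$ contains a conflict, except possibly when (i) holds with $k_j\ne j$. Call such a $j$ *exceptional*, and note that it has $h_j<2L$. For each value $s$ that occurs, choose a heaviest exceptional $j$ with $h_j=s$ and add $k_j$ to $A$. For any other exceptional $j'$ with $h_{j'}=s$, the set $T_j-j+j'$ is also a conflict. The enlarged set $A'\subseteq S$ has $O(L\log L)$ items, and $A'+j$ contains a conflict for every $j\notin C\cup S$.

Start from $C$ and lift the items of $A'$. Each item $i$ receives at most $h_i$ by (1), and at least $h_i$ because the given inequality is valid. With $W=C\cup A'$, the number $\beta-\varphi_W(b-a_j)$ is the coefficient that $j$ would receive if it were lifted next. This is at most $h_j$ for $j\in S$ and at most $h_j-1$ for $j\notin S$. Lemma 1 completes the proof. □

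It remains to treat together all the inequalities that differ by a permutation of items of equal weight. This idea is taken from Hojny and Roy [16].

**Theorem 1** *The closure $\mathcal P_\uparrow$ has a linear formulation of size $n^2\exp(O(\sqrt b\log^2b))$, and $\mathcal P_\updownarrow$ has one of size $n^2\exp(O(b\log^2b))$. Their separation problems can be solved in time $\exp(O(\sqrt b\log^2b))$ and $\exp(O(b\log^2b))$, respectively, times a polynomial in the input length.*

*Proof.* The *pattern* of a start records the multiset of weights in $C$ and the weight and direction of each lifting step. Starts with the same pattern differ by a weight-preserving permutation of the items. Since $a(C)\le2b$, the multiset is a partition of an integer at most $2b$, and there are $\exp(O(\sqrt b))$ of these. Each step has at most $2b$ possibilities. The starts in Lemmas 4 and 2 therefore have $\exp(O(\sqrt b\log^2b))$ and $\exp(O(b\log^2b))$ patterns, respectively.

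Enumerate the patterns of the relevant kind and length. For each realizable one, choose a start and complete it in any order. Dynamic programming does this in time polynomial in $n$ and $b$, as each step at most doubles the sum of the coefficients. We obtain a list of inequalities $\alpha^px\le\beta^p$ whose images under weight-preserving permutations are exactly the required family.

Maximizing the left side over these permutations is an assignment problem. By duality, $x$ satisfies all images of the $p$th inequality if and only if there are vectors $u^p,v^p$ with
$$\sum_iu_i^p+\sum_jv_j^p\le\beta^p,\qquad u_i^p+v_j^p\ge\alpha_i^px_j\quad\text{whenever }a_i=a_j.$$
These systems, together with the linear relaxation, give the formulation. For separation, a most violated image of each listed inequality is found by sorting within each weight class. □

## 3 Blocking Polyhedra and Lower Bounds

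We now show that both exponents in Theorem 1 are correct up to logarithmic factors. We first construct knapsack problems in which the liftings of one inequality form the blocking polyhedron of a family of subset sums. We then encode a graph in that family using small numbers.

Let $t=2^m\ge4$. Take a set $D$ of *base items* with values $g_i$ given by one of the following lists:

(a) $1,1,\dots,1$, with $t$ entries;

(b) $1,1,1,2,2,4,4,\dots,t/2,t/2$, with $2m+1$ entries.

Put $M=|D|$. Let $J$ be a further set of items with integer values $2\le h_j\le t-1$, and consider the constraint
$$\sum_{i\in D}(Mg_i+1)x_i+\sum_{j\in J}Mh_jx_j\le Mt.\tag{3}$$
Its capacity is $t^2$ in case (a) and $O(t\log t)$ in case (b). For $A\subseteq D$ and $T\subseteq J$, the set $A\cup T$ is feasible exactly when
$$g(A)+h(T)\le t-1,\qquad\text{or}\qquad A=\emptyset\ \text{ and }\ h(T)=t.\tag{4}$$

Let $\mathcal T=\{T\subseteq J:h(T)=t\}$. A *transversal* is a subset of $J$ meeting every member of $\mathcal T$. We consider the inequalities
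$$\sum_{i\in D}g_ix_i+\sum_{j\in J}(h_j-z_j)x_j\le t-1.\tag{5}$$
List (b) is a doubling variant of Gu's Fibonacci example ([12], reproduced in [6]), which builds large coefficients by alternating down- and up-lifting.

**Lemma 5** *Inequality (5) is valid for $\mathcal P$ if and only if $z\ge0$ and $z(T)\ge1$ for all $T\in\mathcal T$. If $z$ is the incidence vector of a minimal transversal, then (5) is a lifted cover inequality. In case (a) it is obtained by up-lifting from the minimal cover $D$.*

*Proof.* Sufficiency of the conditions, and necessity of $z(T)\ge1$, follow from (4). Every integer from $0$ to $t-1$ is a subset sum of $g$. Taking $A$ with $g(A)=t-1-h_j$ and $T=\{j\}$ shows that $z_j\ge0$ is necessary.

Next we obtain $gx\le t-1$ by lifting within $D$. In case (a) it is the cover inequality of $D$. In case (b), lifting depends only on the feasible sets, so by (4) we may use the weights $g$ and capacity $t-1$. Let $C$ consist of two items of value 1, and let $F$ contain one item of each value $2,4,\dots,t/2$. The residual capacity is 1. Up-lift the third item of value 1, which receives coefficient 1.

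For $k=1,\dots,m-1$, down-lift the item of $F$ with value $2^k$ and then up-lift its twin. Before these two steps the residual capacity is $2^k-1$. The free items have coefficients equal to their values, and their subset sums are $0,1,\dots,2^{k+1}-1$. Both new items therefore receive $(2^{k+1}-1)-(2^k-1)=2^k$, as required.

Finally, let $Z$ be a minimal transversal. Up-lift $J\setminus Z$ and then $Z$. By the validity criterion, the items of $J\setminus Z$ receive $h_j$. Each $j\in Z$ then receives $h_j-1$, since some $T\in\mathcal T$ meets $Z$ only in $j$. □

We must also control the inequalities that come from other covers. Call a facet-defining inequality a *unit facet* if its coefficients are nonnegative integers and at least one of them is 1. Let $\mathcal U$ be the set of points of the linear relaxation satisfying all unit facets. Every lifted cover inequality is a unit facet, so
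$$\mathcal P\subseteq\mathcal U\subseteq\mathcal P_\updownarrow\subseteq\mathcal P_\uparrow.$$

By the proof of Lemma 5, $gx\le t-1$ defines a facet of the knapsack polyhedron on $D$. Choose $M$ affinely independent tight sets $A_1,\dots,A_M\subseteq D$, and let $x^*$ be their average. Fix $i_0\in D$ with $g_{i_0}=1$. Given $w\in\mathbb Z_{\ge0}^J$ and an integer $\tau$, define $y$ by
$$y_j=w_j\quad(j\in J),\qquad y_{i_0}=\tau-\sum_{j\in J}h_jw_j,$$
with all other entries zero. Put
$$\hat x(w,\tau)=x^*+\epsilon y,\qquad\epsilon=\frac1{K(1+\|y\|_1)},$$
where $K=2t^2$ in case (a) and $K=b\cdot n!$ in case (b). By substitution, the slack of (5) at this point is
$$\epsilon\,(wz-\tau).\tag{6}$$

**Lemma 6** *If $w(Z)\ge\tau$ for every transversal $Z$, then $\hat x(w,\tau)\in\mathcal U$.*

*Proof.* The sets $A_k$ affinely span the hyperplane $gx=t-1$ in $\mathbb R^D$, so $1/M\le x^*_{i_0}\le1-1/M$. Each is a proper subset of $D$ and has weight $M(t-1)+|A_k|\le b-1$. Since $K\ge b\ge M$, the point $\hat x$ lies in the linear relaxation. Now let $\alpha x\le\beta$ be a unit facet. Note that $\beta>0$ and that every coefficient is at most $\beta$.

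Suppose the facet is tight at $x^*$. It is then tight at every $A_k$, so it equals $\rho$ times an inequality (5), where $\rho=\alpha_{i_0}$ is a positive integer. No coefficient can be increased, so Lemma 5 gives $0\le z_j\le1$ for all $j$. Since $h_j\ge2$, all coefficients of $\alpha$ are at least $\rho$. One of them is 1, so $\rho=1$ and $z$ is the incidence vector of a transversal. The slack (6) is nonnegative.

Suppose instead that the facet is not tight at $x^*$. Let $\sigma\ge1$ be its largest slack at the sets $A_k$. Its slack at $x^*$ is at least $\sigma/M$, while $\epsilon\alpha y\le\beta/K$. It suffices to prove that $\beta\le\sigma K/M$.

In case (b), $(\alpha,\beta)$ is a primitive integer vector in the kernel of an $n\times(n+1)$ matrix of rank $n$ with entries $0,\pm1$. Cramer's rule gives $\beta\le n!\le K/M$.

In case (a), the sets $A_k$ are the sets $D-i$, so any two coefficients on $D$ differ by at most $\sigma$. We claim that one of them is at most 1. This is clear unless the coefficient 1 occurs at some $j\in J$. In that event, a tight set containing $j$ omits some $i\in D$. Since $a_i\le a_j$, exchanging the two shows that $\alpha_i\le\alpha_j=1$. All coefficients on $D$ are therefore at most $1+\sigma$, and
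$$\beta\le\sigma+(t-1)(1+\sigma)\le2t\sigma=\sigma K/M.\qquad\square$$

To encode a graph in $\mathcal T$ we describe adjacency by sums of vertex labels, as in the sum graphs of Harary [14]. For tight bounds the labels must be nearly linear in the number of vertices. We achieve this by subdividing the edges, with the help of two classical facts.

* Every permutation of $\{0,\dots,2^d-1\}$ is a composition of $2d-1$ permutations, the $i$th of which changes at most the binary digit in position $|d-i|$ (Beneš [3]).
* For every $k$ there are $k$ nonnegative integers of size $O(k^2)$ such that a sum of two of them, possibly equal, determines the summands (Erdős and Turán [8]).

Both constructions take time polynomial in the number of elements involved.

**Lemma 7** *Fix $\Delta$. Let $H$ be a graph with $N=2^d\ge2$ vertices and maximum degree at most $\Delta$, and put $\ell=2d-1$. Let $H'$ be obtained by replacing every edge with a path having $2\ell$ interior vertices. One can find in polynomial time a power of two $R=O(N\log^2N)$, distinct integer labels $p(v)\in[0,R)$, and a set $\Sigma$ of integers in $[0,2R)$ such that distinct vertices $u,v$ of $H'$ are adjacent if and only if $p(u)+p(v)\in\Sigma$.*

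*Proof.* Number the vertices of $H$ from $0$ to $N-1$. Orient the edges and partition them greedily into at most $2\Delta-1$ matchings. For each matching $\eta$, choose a permutation $\pi$ with $\pi(u)=N-1-v$ for every arc $(u,v)$ of $\eta$. Write $\pi=\pi_\ell\circ\dots\circ\pi_1$ as above. For such an arc put
$$u_0=u,\qquad u_i=\pi_i(u_{i-1}),\qquad\delta_i=u_i-u_{i-1}\in\{0,\pm2^{|d-i|}\}.$$
Denote its path in $H'$ by $u,s_1,s_1',\dots,s_\ell,s_\ell',v$. Give each vertex a class and a position as follows.

| Vertex | Class | Position |
|---|---|---|
| original vertex $u$ | $0$ | $u$ |
| $s_i$ | $(\eta,i,\delta_i)$ | $-u_{i-1}$ |
| $s_i'$ | $(\eta,i)$ | $u_i$ |

There are $O(d)$ classes. Vertices in the same class have distinct positions, because the $\pi_i$ are permutations.

The positions at the ends of an edge sum to $0$ for the edge entering $s_i$, to $\delta_i$ for $s_is_i'$, and to $N-1$ for $s_\ell'v$. This sum depends only on the two classes. Moreover, whenever two classes are joined by an edge, every vertex of one of them has a neighbor in the other. That class is $(\eta,i,\delta_i)$ for the first two kinds of edge and $(\eta,\ell)$ for the third. Since positions within a class are distinct, two vertices that have the classes and position sum of an edge are themselves adjacent.

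Assign Erdős–Turán numbers $\zeta$ to the classes, and put
$$p(v)=4N\,\zeta(\text{class of }v)+N+(\text{position of }v).$$
Positions lie strictly between $-N$ and $N$. The labels are therefore distinct, nonnegative, and of size $O(Nd^2)$, and $p(u)+p(v)$ determines both the pair of classes and the sum of the positions. Let $\Sigma$ be the set of label sums of the edges of $H'$, and let $R$ be the least power of two exceeding all labels. □

Given $H=(V,E)$, we now specify the data in (3). Let $J$ have one item for each vertex of $H'$ and one for each element of $\Sigma$, and put
$$t=64R,\qquad h_v=14R+p(v),\qquad h_s=36R-s\quad(s\in\Sigma).$$
Then $|J|\le3R$ and $t=O(N\log^2N)$.

Four vertex items have total value less than $60R$, five have at least $70R$, and two items of $\Sigma$ have more than $68R$. A member of $\mathcal T$ therefore contains exactly one $s\in\Sigma$. Its vertex items have total value $28R+s\in[28R,30R)$, so there are exactly two of them and their labels sum to $s$. By Lemma 7,
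$$\mathcal T=\{\{u,v,s\}:uv\text{ is an edge of }H',\ s=p(u)+p(v)\}.$$

Transversals are related to vertex covers of $H$ by the usual subdivision argument (Poljak [23]). For each vertex cover $X$ of $H$, fix a transversal $Z(X)$ consisting of $X$ and $\ell$ alternate interior vertices of each path. Given $f\in\mathbb Z_{\ge0}^V$, put $\omega=f(V)$ and $\tau_0=\omega\ell|E|$. Define $w^f$ to be $f$ on $V$, $\omega$ on the interior vertices, and $\tau_0+\omega$ on $\Sigma$. Then
$$w^f(Z(X))=\tau_0+f(X),\qquad\min_Zw^f(Z)=\tau_0+\min_Xf(X),\tag{7}$$
where $Z$ ranges over transversals and $X$ over vertex covers of $H$.

To verify the second equation, note that a transversal avoiding $\Sigma$ contains at least $\ell$ interior vertices of every path. A transversal that meets $\Sigma$, or has more than $\ell$ interior vertices on some path, thus costs at least $\tau_0+f(V)$. Any other transversal contains an end of every path, since $\ell$ vertices cannot cover $2\ell+1$ edges of a path. Its original vertices then form a vertex cover of $H$.

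The lower bound uses two known results. The first is the factorization theorem of Yannakakis [24], with its semidefinite version due to Gouveia, Parrilo, and Thomas [11]. If a set has a linear (semidefinite) formulation of size $q$, then every matrix of slacks of valid inequalities at points of the set has nonnegative (positive semidefinite) rank at most $q+1$. Conversely, a polytope has a formulation of size at most the corresponding rank of its facet-vertex slack matrix.

The second is due to Pelleriti and Pokutta [21, Main Theorem 4]. There are constants $\Delta$ and $\gamma>0$ such that, for every sufficiently large $N$, some graph on $N$ vertices with maximum degree at most $\Delta$ has a stable set polytope requiring linear and semidefinite formulations of size at least $\exp(\gamma N)$. The earlier bound $\exp(\Omega(N/\log N))$ of Göös, Jain, and Watson [10] would serve in the linear case, at the cost of one more logarithm.

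**Theorem 2** *For every sufficiently large $B$ the following hold.*

*(a) There is a knapsack constraint with $b\le B$ and $n\le2\sqrt b$ such that every linear or semidefinite formulation of a set $\mathcal Q$ with $\mathcal U\subseteq\mathcal Q\subseteq\mathcal P_\uparrow$ has size $\exp(\Omega(\sqrt B/\log^2B))$.*

*(b) There is a knapsack constraint with $n\le b\le B$ such that every linear or semidefinite formulation of a set $\mathcal Q$ with $\mathcal U\subseteq\mathcal Q\subseteq\mathcal P_\updownarrow$ has size $\exp(\Omega(B/\log^3B))$.*

*Proof.* Take a graph $H$ from [21] with $N$ a power of two, and construct (3) with the corresponding list (a) or (b). Suppose $\mathcal Q$ has a formulation of size $q$.

Every facet of the stable set polytope of $H$, other than the $N$ nonnegativity constraints, can be written as $fx\le f_0$ with $f$ nonnegative and integral. The minimum $f$-weight of a vertex cover is $f(V)-f_0$. By (7) and Lemma 6, the point
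$$\hat x^f=\hat x\bigl(w^f,\ \tau_0+f(V)-f_0\bigr)$$
belongs to $\mathcal U$ and hence to $\mathcal Q$.

For a stable set $I$ of $H$, consider inequality (5) for the transversal $Z(V\setminus I)$. It follows from $x\ge0$ and the inequality of any minimal transversal contained in $Z(V\setminus I)$. By Lemma 5 it is valid for $\mathcal Q$. By (6) and (7), its slack at $\hat x^f$ is
$$\epsilon_f\,(f_0-f(I)),$$
where $\epsilon_f>0$ does not depend on $I$.

Up to scaling and transposition, this is the slack matrix of the stable set polytope with its $N$ nonnegativity rows removed. Restoring these rows increases either rank by at most $N$. Hence $q+1+N\ge\exp(\gamma N)$.

In both cases $n\le2t$. The capacity is $t^2=O(N^2\log^4N)$ in case (a) and $(2m+1)t=O(N\log^3N)$ in case (b). We can therefore keep $b\le B$ while choosing $N=\Omega(\sqrt B/\log^2B)$ and $N=\Omega(B/\log^3B)$, respectively. □

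Taking $\mathcal Q=\mathcal P_\uparrow$ in (a) and $\mathcal Q=\mathcal P_\updownarrow$ in (b) matches Theorem 1. The theorem also shows that adding further unit facets to either family cannot remove the difficulty.

The same construction applies to separation. Recall that the exponential time hypothesis asserts that 3-satisfiability cannot be solved in time subexponential in the number of variables.

**Theorem 3** *Given a knapsack constraint, a minimal cover $C$ whose items have equal weight, and a rational point $\hat x$, it is NP-hard to distinguish between the following cases, even when all numerators and denominators in the input are polynomially bounded in $n$:*

* *$\hat x$ violates a simple lifted cover inequality obtained from $C$;*
* *$\hat x\in\mathcal U$.*

*Hence separation for $\mathcal P_\uparrow$ and for $\mathcal P_\updownarrow$ is strongly NP-hard. Under the exponential time hypothesis these problems cannot be solved in time $\exp(o(\sqrt b/\log^2b))$ and $\exp(o(b/\log^3b))$, respectively, times a polynomial in the input length.*

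*Proof.* It is NP-hard to decide whether a graph $H$ with $N$ vertices and maximum degree 3 has a vertex cover of size at most $k$ [9]. Under the exponential time hypothesis this cannot be done in time $\exp(o(N))$ [17] [18].

Add isolated vertices to make $N$ a power of two. Construct (3), let $f$ be the all-ones vector, and put $\hat x=\hat x(w^f,\tau_0+k+1)$. If $H$ has no vertex cover of size at most $k$, then $\hat x\in\mathcal U$ by (7) and Lemma 6. Otherwise some minimal transversal has weight at most $\tau_0+k$. By Lemma 5 and (6), it gives a violated lifted cover inequality.

With list (a), this inequality is obtained by up-lifting from $C=D$, and all numbers in the construction are polynomially bounded. This proves the first assertion. With either list the construction takes time polynomial in $N$. For list (b), the sets $A_k$ can be found by examining the $2t^2$ subsets of $D$. The capacities $O(N^2\log^4N)$ and $O(N\log^3N)$ then give the two running time bounds. □

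## 4 Conclusions

The worst-case size of formulations for the sequentially lifted cover closure has been determined up to logarithmic factors in the exponent. The dependence on the capacity is $\exp(\tilde\Theta(\sqrt b))$ for up-lifting and rises to $\exp(\tilde\Theta(b))$ when down-lifting is admitted. When all facets are admitted it falls to the linear dependence of Boyd's formulation.

For constraints with small coefficients, these results support the approach of [5]: in the worst case it is much easier to separate over the whole knapsack polyhedron than over its best known family of facets. Lemma 5 shows where the difficulty lies. On the instances constructed here, finding the best valid lifting is a fractional covering problem, while finding the best sequential lifting is the integer version of the same problem. The points used in the lower bounds lie very close to $\mathcal P$, so the results concern exact separation and do not rule out good approximate methods.

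Two questions remain open. The first is the correct power of $\log b$ in each exponent. The second concerns simultaneous lifting, in which the coefficients may be fractional. For a given cover, the valid liftings form a section of the polar of $\mathcal P$ and can be searched by a linear program of pseudopolynomial size. We do not know whether the closure under the simultaneous liftings of all minimal covers has a pseudopolynomial formulation.

## References

[1] Avis, D. and H. R. Tiwary. 2015. On the Extension Complexity of Combinatorial Polytopes. *Mathematical Programming* **153**, 95-115.

[2] Balas, E. and E. Zemel. 1978. Facets of the Knapsack Polytope from Minimal Covers. *SIAM Journal on Applied Mathematics* **34**, 119-148.

[3] Beneš, V. E. 1965. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, New York.

[4] Bienstock, D. and M. Zuckerberg. 2018. Simpler Derivation of Bounded Pitch Inequalities for Set Covering, and Minimum Knapsack Sets. arXiv:1806.07435.

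[5] Boyd, E. A. 1991. A Pseudopolynomial Problem Formulation for Exact Knapsack Separation. Technical Report CRPC-TR91145, Center for Research on Parallel Computation, Rice University.

[6] Chen, W.-K. and Y.-H. Dai. 2018. On the Complexity of Sequentially Lifting Cover Inequalities for the Knapsack Polytope. arXiv:1811.10010.

[7] Crowder, H., E. L. Johnson, and M. W. Padberg. 1983. Solving Large-scale Zero-one Linear Programming Problems. *Operations Research* **31**, 803-834.

[8] Erdős, P. and P. Turán. 1941. On a Problem of Sidon in Additive Number Theory, and on Some Related Problems. *Journal of the London Mathematical Society* **16**, 212-215.

[9] Garey, M. R. and D. S. Johnson. 1979. *Computers and Intractability*. Freeman, San Francisco.

[10] Göös, M., R. Jain, and T. Watson. 2018. Extension Complexity of Independent Set Polytopes. *SIAM Journal on Computing* **47**, 241-269.

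[11] Gouveia, J., P. A. Parrilo, and R. R. Thomas. 2013. Lifts of Convex Sets and Cone Factorizations. *Mathematics of Operations Research* **38**, 248-264.

[12] Gu, Z. 1995. Lifted Cover Inequalities for 0-1 and Mixed 0-1 Integer Programs. Ph.D. Thesis, Georgia Institute of Technology.

[13] Gu, Z., G. L. Nemhauser, and M. W. P. Savelsbergh. 1999. Lifted Cover Inequalities for 0-1 Integer Programs: Complexity. *INFORMS Journal on Computing* **11**, 117-123.

[14] Harary, F. 1990. Sum Graphs and Difference Graphs. *Congressus Numerantium* **72**, 101-108.

[15] Hartvigsen, D. and E. Zemel. 1992. The Complexity of Lifted Inequalities for the Knapsack Problem. *Discrete Applied Mathematics* **39**, 113-123.

[16] Hojny, C. and C. Roy. 2024. Computational Aspects of Lifted Cover Inequalities for Knapsacks with Few Different Weights. arXiv:2412.14919.

[17] Impagliazzo, R., R. Paturi, and F. Zane. 2001. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences* **63**, 512-530.

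[18] Johnson, D. S. and M. Szegedy. 1999. What Are the Least Tractable Instances of Max Independent Set? In *Proceedings of the Tenth ACM-SIAM Symposium on Discrete Algorithms*, 927-928.

[19] Klabjan, D., G. L. Nemhauser, and C. Tovey. 1998. The Complexity of Cover Inequality Separation. *Operations Research Letters* **23**, 35-40.

[20] Nemhauser, G. L. and L. A. Wolsey. 1988. *Integer and Combinatorial Optimization*. Wiley, New York.

[21] Pelleriti, N. and S. Pokutta. 2026. Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence. arXiv:2612.35578.

[22] Pokutta, S. and M. Van Vyve. 2013. A Note on the Extension Complexity of the Knapsack Polytope. *Operations Research Letters* **41**, 347-350.

[23] Poljak, S. 1974. A Note on Stable Sets and Colorings of Graphs. *Commentationes Mathematicae Universitatis Carolinae* **15**, 307-309.

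[24] Yannakakis, M. 1991. Expressing Combinatorial Optimization Problems by Linear Programs. *Journal of Computer and System Sciences* **43**, 441-466.

[25] Zemel, E. 1989. Easily Computable Facets of the Knapsack Polytope. *Mathematics of Operations Research* **14**, 760-764.
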